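\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\bar Q}
\newcommand{\G}{\bar G}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{What does the outcome highly adaptive lasso estimate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instruments inflate the variance of treatment effect estimators. The outcome
highly adaptive lasso (OHAL) aims to remove them by building the propensity score
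from the basis functions selected for the outcome regression, and its theory
assumes that it converges to a correspondingly coarsened score. We ask what it
does converge to. With one covariate and cross-validated tuning, OHAL is
consistent for the coarsened score only if that score equals the true one. Unless
the outcome regression has a plateau at every extremum, OHAL converges to the true
propensity score and removes nothing. The reason is that cross-validation selects
an outcome penalty below $n^{-1/2}$. In the type of example that motivated the
method, we show that this penalty has exact order $n^{-4/7}$, up to a logarithm.
In any dimension, penalties below $n^{-1/2}$ make the selected basis
asymptotically complete. Larger penalties can give OHAL a random limit, governed
by a Poisson--Dirichlet partition. For one covariate, we give a tuning that
attains the intended limit for every outcome regression of bounded variation.
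\end{abstract}

\section{Introduction}

Estimators of the average treatment effect (ATE) commonly adjust for confounding
through an outcome regression and a propensity score. A covariate that predicts
treatment but not outcome, an \emph{instrument}, removes no bias and can push the
propensity score towards zero or one. \citet{se} therefore fit the propensity
score by an adaptive lasso \citep{zou} whose weights come from a parametric
outcome regression. \citet{ju} carried this idea over to the highly adaptive lasso
(HAL; \citealp{bv}), a lasso on indicator basis functions. Their outcome highly
adaptive lasso (OHAL) is meant to discard every \emph{instrumental basis
function}, that is, every indicator that the outcome regression does not need.

\citet{ju} state that OHAL converges to a score $\G(\Q_0)$ that pools the true
propensity score over regions where the outcome regression is constant. This is
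condition A2 of their theorem, and it is the source of the possible
super-efficiency of their estimator. The later theory of \citet{adml}, which lists
OHAL among its examples, likewise assumes that the selected model approaches a
fixed oracle submodel. In contrast, \citet{vbc} argue informally that the basis
functions selected by HAL eventually approximate every function. Both descriptions
cannot hold for the same fit when instruments are present. To our knowledge, the
limit of OHAL has not been derived in any case.

Several results bear on the question. In parametric models, a lasso tuned for
prediction selects false variables with non-vanishing probability \citep{llw}.
With one covariate, HAL is total variation denoising, for which the classical
penalty has order $n^{-2/3}$ \citep{mg}. \citet{cc} bound the risk of a
cross-validated version, but risk bounds locate neither the selected penalty nor
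the selected knots. The closest work is that of \citet{rw}. For piecewise constant
signals in Gaussian noise, they show that change points can be recovered
approximately when successive jumps alternate in sign, and not otherwise.

In this work, we determine the limit of OHAL. For one covariate we analyze
ordinary $V$-fold cross-validation directly. We show that condition A2 fails
\emph{whenever} $\G(\Q_0)$ differs from the true propensity score, and we find the
exponent of the cross-validated penalty. In any dimension we prove that small
penalties select an asymptotically complete basis. For large penalties we identify
the limit law of the false knots found by \citet{rw}, without assuming a step
function or Gaussian noise. Lastly, we show how OHAL can be tuned to do what was
intended.

Section~\ref{s:back} defines the estimators, Section~\ref{s:meth} states the
results, and Section~\ref{s:ex} works through examples. A discussion of what
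remains open follows. All proofs are in the appendix.

\section{Background}\label{s:back}

\subsection{Estimation of the average treatment effect}

The data are $n$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates
$W\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Let
$\Q_0(w)=\E(Y\mid A=1,W=w)$ and $\G_0(w)=\pr(A=1\mid W=w)$. We assume that, for
some $\epsilon_0>0$, both take values in $[\epsilon_0,1-\epsilon_0]$ and
$\var(Y\mid A=1,W)\ge\epsilon_0$. We write $P_n$ for the empirical measure,
$\|\cdot\|$ for the $L^2(P_0)$ norm, $\nu(B)=\pr(A=1,W\in B)$, and $\nu_n$ for the
empirical version of $\nu$.

It suffices to treat one arm of the ATE, $\psi_0=\E\Q_0(W)$. Its efficient
influence function is
\[
D_0(O)=\frac{A}{\G_0(W)}\{Y-\Q_0(W)\}+\Q_0(W)-\psi_0 ,
\]
and the nonparametric efficiency bound is $\sigma_0^2=P_0D_0^2$.

\subsection{Highly adaptive lasso}

For $u\in[-\infty,\infty)^p$ let $\phi_u(w)=\ind(w\ge u)$. A function
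$g=g_0+\int\phi_u\,d\mu(u)$ has variation norm
$\|g\|_v=|g_0|+\int|d\mu|$. HAL minimizes
\[
P_n\big[A\,\ell\{Y,m(f(W))\}\big]+\lambda\sum_u|\alpha_u|
\qquad\text{over } f=\alpha_0+\sum_u\alpha_u\phi_u .
\]
Either $m$ is the identity and $\ell(y,q)=(y-q)^2/2$, or $m=\expit$ and $\ell$ is
the negative Bernoulli log-likelihood. The index $u$ runs over the treated $W_i$
and their sections, or over the full grid that their coordinates generate. These
choices coincide when $p=1$. We write $f_n$ for the fit, $\Q_n=m(f_n)$ and
$f_0=m^{-1}(\Q_0)$. The points of $S_n=\{u:\hat\alpha_u\ne0\}$ are the
\emph{knots}.

For cross-validation, we fix $V\ge2$ and split the sample into $V$ folds whose
sizes differ by at most one. The cross-validated penalty is the smallest minimizer
of the summed validation losses over the grid
\[
\Lambda_n=\{1,\kappa^{-1},\kappa^{-2},\dots\}\cap[n^{-1+\iota},1],
\]
where $\kappa>1$ and $\iota\in(0,1/3]$ are arbitrary constants.

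\subsection{Outcome highly adaptive lasso and its intended limit}

For a fixed $\gamma>0$, the OHAL estimate is $\G_n=\expit(g_n)$, where $g_n$
minimizes
\[
P_n\{\log(1+e^{g})-Ag\}+\mu\sum_{u\in S_n}|\hat\alpha_u|^{-\gamma}|\beta_u|
\qquad\text{over } g=\beta_0+\sum_{u\in S_n}\beta_u\phi_u .
\]
We make one addition to the definition of \citet{ju}. We impose $\|g\|_v\le M_n$,
for any sequence $M_n\to\infty$ with $M_n=o(n^{1/2})$. HAL theory usually imposes
a constant bound. Except in Theorem~\ref{t:fix}, $\mu$ is chosen by $V$-fold
cross-validation from a finite set containing $0$, with the weights held fixed.

When $p=1$ we take $W$ to be continuously distributed. The procedures depend only
on ranks, so we may assume that $W$ is uniform on $[0,1]$. We also assume that
$\Q_0$ is right-continuous with finite total variation $\TV(\Q_0)$. Let $S_0$ be
the support of $d\Q_0$. We adjoin $0$ and $1$ to $S_0$, and to $S_n$ when we view
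it as a set. The components of $[0,1]\setminus S_0$ are called \emph{flats}, and
$\phi_u$ is instrumental exactly when $u$ lies in a flat.

For a closed set $S$ containing $0$ and $1$, let $\Pi_Sg$ equal $g$ on $S$ and
equal the average of $g$ on each component of $[0,1]\setminus S$. This is an
orthogonal projection in $L^2$. The intended limit of OHAL is
\[
\G(\Q_0)=\Pi_{S_0}\G_0 .
\]

\section{Methodology}\label{s:meth}

\subsection{The limit under cross-validation}

We call a function on $[0,1]$ \emph{flat-topped} if there are disjoint nonempty
open intervals $I_0<\dots<I_k$, the first starting at $0$ and the last ending at
$1$, such that the function is constant on each and monotone on the convex hull of
each consecutive pair. A function is not flat-topped if it has a strict local
extremum, or if it varies in every neighborhood of an endpoint.

\begin{theorem}\label{t:cv}
Let $p=1$, and let the outcome penalty $\hat\lambda$ be cross-validated.
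\begin{enumerate}
\item[(a)] For every $\Q_0$, $\hat\lambda=\Op(n^{-1/2})$, and
$\liminf_n\pr(\|\G_n-\G_0\|<\delta)>0$ for each $\delta>0$. OHAL is consistent for
$\G(\Q_0)$ if and only if $\G(\Q_0)=\G_0$ almost everywhere.
\item[(b)] If $\Q_0$ is not flat-topped, then $\hat\lambda=\op(n^{-1/2})$, each
interval contains a knot with probability tending to one, and
$\|\G_n-\G_0\|=\op(1)$.
\item[(c)] Suppose that $\Q_0$ is Lipschitz and piecewise monotone, that $|\Q_0'|$
is bounded away from zero near $0$, and that $\Q_0$ has a flat $J$. There are
$c,C>0$ such that, with probability tending to one,
\[
c\,n^{-4/7}\le\hat\lambda\le C(\log n/n)^{4/7}
\]
and $J$ contains at least $c\,n^{1/7}(\log n)^{-8/7}$ knots. Moreover,
$\|f_n\|_v=\Op(1)$ and $\|f_n-f_0\|=\op(1)$.
\end{enumerate}
\end{theorem}

The outcome regression described for Figure~1 of \citet{ju} varies for $w<0$ and
is constant for $w\ge0$. It is not flat-topped, so OHAL converges to the true
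propensity score there, extreme values included. The slow growth of $n^{1/7}$ may
explain why this does not show in their sample of size $250$.

The mechanism is as follows. Raising $\lambda$ moves only the local extremes of
the fit, and it moves a narrow extreme quickly. One narrow extreme is enough to
make the validation loss increase at all penalties of order $n^{-1/2}$ or more.
Cross-validation therefore chooses a smaller penalty, which cannot suppress the
noise on a flat. In (c), the loss changes at rate $\lambda^{1/2}$ through the true
extremes and at rate $-n^{-2}\lambda^{-3}$ through the false ones. These balance at
$n^{-4/7}$.

\subsection{Several covariates}

The scale $n^{-1/2}$ plays the same role in every dimension. Conditions R1--R3 are
listed in the appendix. R1 consists of the usual variation and rate conditions on
the outcome fit, and R2 is piecewise smoothness. R3 says that some covariate has a
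thin tail along which $\Q_0$ keeps varying.

\begin{theorem}\label{t:multi}
Let $p\ge1$, let $\hat\lambda$ be any data-dependent penalty, and assume R1 and
R2.
\begin{enumerate}
\item[(a)] If $\hat\lambda=\op(n^{-1/2})$, then for every $g\in L^2(P_0)$ that is a
function of $W$, the distance from $g$ to the span of $1$ and
$\{\phi_u:u\in S_n\}$ is $\op(1)$. Furthermore, $\|\G_n-\G_0\|=\op(1)$.
\item[(b)] If R3 holds and $\|f_n-f_0\|=\Op(n^{-1/3}\log^rn)$ for some $r$, then
$\hat\lambda=\op(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The rate in (b) is the standard HAL rate \citep{bl,fgs}. Under R1--R3, any tuning
that attains it makes OHAL retain every instrument, even a variable that does not
appear in $\Q_0$ at all.

For continuous outcomes there is a finite-sample version. It needs no assumption
on the design or on $\Q_0$, and the dimension does not appear in it.

\begin{proposition}\label{p:stein}
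Use squared error loss and a fixed $\lambda$, and condition on all $(W_i,A_i)$.
Suppose that the treated outcomes have absolutely continuous densities on
$\mathbb R$ with Fisher information for location at most $\mathcal I$. For every
combination $h=h_0+\sum_uc_u\phi_u$ of candidate basis functions,
\[
\E\min_{\beta}P_nA\Big(h-\beta_0-\sum_{u\in S_n}\beta_u\phi_u\Big)^2
\le n^{1/2}\lambda\,\big(\mathcal I\,P_nAh^2\big)^{1/2}\sum_u|c_u| .
\]
\end{proposition}

In particular, the selected basis reproduces any given instrumental basis function
with expected squared error at most $(n\mathcal I)^{1/2}\lambda$.

\subsection{Statistical inference}

When the limit of OHAL is $\G_0$, the correction term $D_r$ in Theorem~1 of
\citet{ju} vanishes, and their asymptotic variance reduces to $\sigma_0^2$. The
next result gives this conclusion directly. Without the targeting step, it is a
version of the plug-in efficiency theorem of \citet{vbc}.

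\begin{proposition}\label{p:tmle}
Use the logistic loss and the full grid. Suppose that
$\hat\lambda=\op(n^{-1/2})$, $\|f_n\|_v=\Op(1)$, $\|f_n-f_0\|=\op(1)$ and
$\|1/\G_0\|_v<\infty$. Let $\Q_n^*=\expit(f_n+\Delta_n)$ have no larger empirical
loss than $\Q_n$, with $\|\Delta_n\|_v\le\Op(1)(P_nA\Delta_n^2)^{1/2}$. Then
\[
P_n\Q_n^*-\psi_0=P_nD_0+\op(n^{-1/2}).
\]
\end{proposition}

The condition on $\Delta_n$ holds for the standard targeted minimum loss-based
estimator (TMLE), which fluctuates along $1/\G$, whenever $\|1/\G\|_v=\Op(1)$. In
this regime, supplying the TMLE with $\G(\Q_0)$ itself would not reduce its
asymptotic variance. For the two-covariate fluctuation of \citet{ju}, the
condition on $\Delta_n$ is an additional assumption.

\subsection{Larger outcome penalties}

A natural remedy is to penalize the outcome regression more heavily. We return to
$p=1$. A flat $(a,b)$ with $0<a<b<1$ is a \emph{shoulder} if $\Q_0$ is monotone on
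a neighborhood of $[a,b]$. To each shoulder we attach an independent Brownian
motion on $[0,\nu(a,b)]$. Let $S_\infty$ consist of $S_0$ and of the points $w$ of
each shoulder such that this motion touches its greatest convex minorant at time
$\nu(a,w)$.

\begin{theorem}\label{t:large}
Let $p=1$. Suppose that $\Q_0$ has finitely many flats and is monotone in a
neighborhood of each of their endpoints in $(0,1)$. Suppose also that
$\var(Y\mid A=1,W)$ is constant on each shoulder, as it is for binary $Y$.
\begin{enumerate}
\item[(a)] If $\hat\lambda\to0$ and $n^{1/2}\hat\lambda\to\infty$ in probability,
then $S_n$ converges in distribution to $S_\infty$ in the Hausdorff metric, and
$\G_n$ converges in distribution to $\Pi_{S_\infty}\G_0$ in $L^2$.
\item[(b)] If $\G_0$ is strictly monotone on some shoulder, then for \emph{every}
data-dependent penalty $\hat\lambda=\op(1)$,
\[
\lim_{\delta\downarrow0}\limsup_n\pr\{\|\G_n-\G(\Q_0)\|\le\delta\}=0 .
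\]
\end{enumerate}
\end{theorem}

A large penalty thus clears every flat that is not a shoulder. Each shoulder is
cut into infinitely many random cells. Their ranked relative $\nu$-masses have the
Poisson--Dirichlet law with parameter one \citep[Theorem~1]{pu}. The selected
model then has no fixed limit.

\subsection{A tuning that attains the intended limit}

The false knots on a shoulder cannot be avoided, but their coefficients are small.
We show that they are $\Op(n^{-1/2})$, whereas near every point of $S_0$ some
coefficient is at least of order $(n^{1/3}\log n)^{-1}$. The adaptive weights can
separate these scales if $\mu$ is not chosen to predict treatment.

\begin{theorem}\label{t:fix}
Let $p=1$, and use deterministic penalties with
\[
n^{-1/3}\le\lambda_n\to0,\qquad \mu_nn^{\gamma/2}\to\infty,\qquad
\mu_n(n^{1/3}\log n)^{\gamma}\to0 .
\]
Then $\|\G_n-\G(\Q_0)\|=\op(1)$ for every $\Q_0$ of bounded variation and every
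$\G_0$.
\end{theorem}

For $\gamma=1$, one may take $\lambda_n=n^{-1/3}$ and $\mu_n=n^{-5/12}$. The
theorem allows jumps, singular components and infinitely many flats.

\section{Examples}\label{s:ex}

Our first example is modeled on Figure~1 of \citet{ju}. Let $W$ be uniform on
$(-6,6)$ and let $Y$ be binary with $\Q_0(w)=1/2+\min(w,0)/24$. Let $\G_0(w)=1/2$
for $w<0$ and $\G_0(w)=\expit(3-w)$ for $w\ge0$. The intended limit is the constant
$1/2$. The corresponding variance and the efficiency bound are
\[
\tau_0^2=\frac5{768}+\frac{11}{48}+\frac14\approx0.486,\qquad
\sigma_0^2=\frac5{768}+\frac{11}{48}+\frac18\Big(1+\frac{\sinh3}{3}\Big)\approx0.778 .
\]
All three parts of Theorem~\ref{t:cv} apply, so cross-validated OHAL converges to
$\G_0$. Part (c) verifies the conditions on $f_n$ in Proposition~\ref{p:tmle}. The
estimators covered there have asymptotic variance $\sigma_0^2$, which is $60\%$
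above $\tau_0^2$.

Next, add $\max(w-4,0)/24$ to $\Q_0$, so that $(0,4)$ is a shoulder. While $\mu$ is
cross-validated, no vanishing outcome penalty gives the intended limit. Under the
penalties of Theorem~\ref{t:large}(a), two treated individuals drawn from the
shoulder are pooled with limiting probability $1/2$. Under those of
Theorem~\ref{t:fix}, the whole shoulder is pooled in the limit.

Finally, let $W_1,W_2$ be independent standard normal variables, with
$f_0(w)=\logit\Q_0(w)=\arctan w_1$ and $\G_0(w)=\expit(2\tanh w_2)$. Here $W_2$ is
a pure instrument. R2 holds, and so does R3, because
$\var(\arctan W_1\mid W_1\ge t)$ has order $t^{-6}$. If the outcome fit has bounded
variation norm and attains the HAL rate, OHAL recovers the entire dependence of
treatment on $W_2$.

\section{Discussion}

In the settings studied here, tuning for prediction defeats the screening that
OHAL was designed to perform. This does not contradict the theorem of \citet{ju},
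which is conditional on A2, or the gains in their simulation. It shows that such
gains need not reflect a smaller asymptotic variance.

We have analyzed cross-validation itself only for one covariate. For $p\ge2$,
Theorem~\ref{t:multi} assumes either a small penalty or a thin tail and the HAL
rate. The cross-validated penalty for general multivariate designs remains open, as
does a multivariate version of Theorem~\ref{t:fix}. That theorem concerns the
propensity score alone. Proposition~\ref{p:tmle} shows that, for a standard TMLE to
benefit from it, the initial outcome fit must be changed as well.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Regularity conditions and preliminaries}

The following conditions are used only in Theorem~\ref{t:multi}.
\begin{enumerate}
\item[R1.] $\|f_n\|_v=\Op(1)$ and $\|f_n-f_0\|=\op(n^{-1/4})$.
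\item[R2.] $\nu$ has a density $\rho$. On an open set $\Omega$ with
$\pr(W\in\Omega)=1$, $\rho$ is positive, and $\rho$ and $f_0$ are $p$ times
continuously differentiable.
\item[R3.] There are $j\le p$, $b<1$ and $c>0$ such that, whenever
$s=\pr(W_j\ge t)$ is small enough,
$\E[\{f_0(W)-k(W)\}^2\ind(W_j\ge t)]\ge cs^{1+b}$ for every function $k$ that does
not depend on $w_j$.
\end{enumerate}

We write ``whp'' for ``with probability tending to one''. Positive constants $c,C$
may depend on $P_0$ and change from line to line. The empirical measures of fold
$v$ and of its complement are $P_{n,v}$ and $P_{n,-v}$. We use standard facts from
\citet[Sections 2.6 and 2.10]{vw}. Orthants and intervals are VC classes. Balls of
$\|\cdot\|_v$ are Donsker, as are their Lipschitz transforms and bounded products.
If $h_n$ lies in a Donsker class and $P_0h_n^2=\op(1)$, then
$(P_n-P_0)h_n=\op(n^{-1/2})$. We refer to the last fact as equicontinuity.

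\begin{lemma}\label{l:cont}
For $g\in L^2[0,1]$, the map $S\mapsto\Pi_Sg$ is continuous from the Hausdorff
metric to $L^2$.
\end{lemma}
\begin{proof}
Projections are contractions, so we may assume that $g$ is continuous. Let
$S_k\to S$. If $w\notin S$, the cell of $S_k$ containing $w$ converges to that of
$S$. At all but countably many $w\in S$, the set $S$ accumulates from both sides,
so the cell shrinks to $w$. Dominated convergence applies.
\end{proof}

Let $L(g)=P_0\{\log(1+e^g)-Ag\}$, let $\mathcal F_n$ be the convex set over which
OHAL minimizes, and let $\zeta_n$ be the largest deviation from $L(g)$ of its
empirical versions under $P_n$, $P_{n,v}$ and $P_{n,-v}$, over all $v$ and all
$\|g\|_v\le M_n$. The loss is $1$-Lipschitz in $g$. Symmetrization, contraction and
the VC property therefore give $\zeta_n=\Op(M_nn^{-1/2})=\op(1)$. We write $\KL$ for
the Bernoulli divergence. It satisfies $\KL(x,y)\ge2(x-y)^2$, and
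$\KL(x,y)\le C(x-y)^2$ for $y\in[\epsilon_0,1-\epsilon_0]$.

\begin{lemma}\label{l:second}
Let $\mu$ be cross-validated, and let $g_n^\circ$ minimize $L$ over $\mathcal F_n$.
For any outcome fit, $\|\G_n-\expit g_n^\circ\|=\op(1)$. If $p=1$, then
$\|\G_n-\Pi_{S_n}\G_0\|=\op(1)$.
\end{lemma}
\begin{proof}
With $G=\expit g$ and $G'=\expit g'$,
\[
\frac{L(g)+L(g')}2-L\Big(\frac{g+g'}2\Big)
=-P_0\log\big\{\sqrt{GG'}+\sqrt{(1-G)(1-G')}\big\}\ge\tfrac12\|G-G'\|^2 .
\]
Hence any two $\epsilon$-minimizers over $\mathcal F_n$ of $L$ plus a convex
penalty satisfy $\|G-G'\|^2\le2\epsilon$. At each $\mu$, the full fit and the
training fits are $2\zeta_n$-minimizers of the same such function, so they are
within $\op(1)$ of one another. Comparing the selected $\mu$ with the candidate $0$
shows that some training fit at the selected $\mu$ is a $4\zeta_n$-minimizer of $L$
itself. This proves the first claim.

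For $p=1$, each $g\in\mathcal F_n$ is constant on the cells of $S_n$. Thus
$g_n^\circ$ minimizes $P_0\KL(\Pi_{S_n}\G_0,\expit g)$. Choose a Lipschitz
$\tilde G$ with values in $[\epsilon_0,1-\epsilon_0]$ and
$\|\tilde G-\G_0\|\le\delta$. Averaging over intervals does not increase total
variation, so $\logit\Pi_{S_n}\tilde G\in\mathcal F_n$ for large $n$. The minimum is
therefore at most $C\delta^2$, and $\delta$ is arbitrary.
\end{proof}

\paragraph{Optimality conditions for one covariate.}
Let $\Gamma(u)=P_nA\phi_u(Y-\Q_n)$. Let $s_u$ be the sign of $\hat\alpha_u$ at a
knot, and put $s_0=s_1=0$. A knot is \emph{upward} if $s_u=1$ and \emph{downward}
if $s_u=-1$. For either loss, the optimality conditions are
\begin{equation}\label{e:kkt}
|\Gamma(u)|\le\lambda\ \text{ for all }u,\qquad
\Gamma(u)=\lambda s_u\ \text{ for }u\in S_n .
\end{equation}
The two losses therefore give the same $\Q_n$ \citep[cf.][]{dk}. Being a
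least squares lasso fit, it is continuous and piecewise linear in $\lambda$.

The knots cut $[0,1)$ into \emph{blocks} $B=[u,u')$, on which $\Q_n$ takes a value
$q_B$. Put $e_B=s_u-s_{u'}$, and call $B$ \emph{extreme} if $e_B\neq0$. For a
nonconstant fit, the extreme blocks are the first, the last and the local extremes.
For an interval $I$, let $\bar Y_I$ be the mean treated outcome in $I$ and
$\theta_I$ the $\nu$-average of $\Q_0$ on $I$. From \eqref{e:kkt},
\begin{gather}
q_B=\bar Y_B-e_B\lambda/\nu_n(B),\label{e:block}\\
\Big|\bar Y_I-\frac1{\nu_n(I)}\int_I\Q_n\,d\nu_n\Big|\le\frac{2\lambda}{\nu_n(I)} .
\label{e:avg}
\end{gather}
Applying \eqref{e:block} to the highest and lowest blocks gives $0\le\Q_n\le1$.
Every extreme block therefore has $\nu_n(B)\ge\lambda$. If $I$ has halves $I',I''$,
then \eqref{e:avg} shows that the variation of $\Q_n$ inside $I$ is at least
\begin{equation}\label{e:halves}
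|\bar Y_{I'}-\bar Y_{I''}|-2\lambda/\nu_n(I')-2\lambda/\nu_n(I'').
\end{equation}

\begin{lemma}\label{l:true}
Let $\hat\lambda=\op(1)$, and let $\Q_0$ be nonconstant on an open interval $I$.
Then $\sum_{u\in I}|\hat\alpha_u|\ge c_I>0$ whp. If $\Q_0$ is monotone on $I$, then
whp $I$ contains a knot of the same direction.
\end{lemma}
\begin{proof}
By right-continuity, $I$ contains two disjoint intervals with different values of
$\theta$. By \eqref{e:avg}, the averages of $\Q_n$ on them converge to these values.
For either link, $|\hat\alpha_u|$ is at least the size of the jump of $\Q_n$ at $u$.
\end{proof}

\subsection{Proof of Theorem \ref{t:cv}}

Let $\CV_v(\lambda)$ be the validation loss in fold $v$. When we study $\CV_v$, the
symbols $\nu_n,\bar Y_I,f_n,\Q_n$ and the blocks refer to the training sample. We
have $\partial_q\ell(y,q)=-\omega(q)(y-q)$, where $\omega(q)$ is $1$ or
$1/\{q(1-q)\}$, so that $\omega\ge1$. Define
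\[
\xi_B=(P_{n,v}-P_{n,-v})A\ind_B(Y-q_B),\qquad
h_\lambda=\sum_B\frac{\omega(q_B)e_B}{\nu_n(B)}A\ind_B(Y-q_B).
\]
All sums over $B$ in this proof run over extreme blocks. By \eqref{e:block},
$dq_B/d\lambda=-e_B/\nu_n(B)$ and $P_{n,-v}A\ind_B(Y-q_B)=e_B\lambda$. Hence, except
at finitely many $\lambda$,
\begin{equation}\label{e:deriv}
\CV_v'(\lambda)=P_{n,v}h_\lambda
=\sum_B\omega(q_B)\frac{e_B^2\lambda+e_B\xi_B}{\nu_n(B)}
\ge\sum_B\omega(q_B)|e_B|\frac{\lambda-|\xi_B|}{\nu_n(B)} .
\end{equation}

\paragraph{Part (a).}
Let $T_n$ be the supremum of $|(P_{n,v}-P_{n,-v})A\ind_I(Y-q)|$ over folds,
intervals and $q\in[0,1]$. By \eqref{e:deriv}, every $\CV_v$ is nondecreasing on
$[T_n,\infty)$. Thus $\hat\lambda\le\kappa\max(T_n,n^{-1/2})=\Op(n^{-1/2})$.

By Lemma~\ref{l:cont}, we can cut $[0,1]$ into equal intervals $I_1,\dots,I_k$ so
that $\|\Pi_S\G_0-\G_0\|<\delta/2$ whenever $S$ meets all of them. Let
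$U_j=\bar Y_{I_j'}-\bar Y_{I_j''}$ in the full sample. By \eqref{e:halves}, outside
an event of vanishing probability, every $I_j$ contains a knot if
\begin{equation}\label{e:event}
\min_j|U_j|>C_k\max(T_n,n^{-1/2}).
\end{equation}
The empirical processes of the $V$ folds converge to independent, identically
distributed Gaussian processes. Their sum is independent of their differences. The
centered and scaled $U_j$ converge to independent nondegenerate normal variables
that depend only on the sum. The finite limit of $n^{1/2}T_n$ depends only on the
differences. Each $U_j$ has a fixed centering, zero or not, and in either case
\eqref{e:event} has positive limiting probability. Lemma~\ref{l:second} now gives
$\liminf_n\pr(\|\G_n-\G_0\|<\delta)>0$. This rules out every limit in probability
other than $\G_0$.

Conversely, suppose that $\Pi_{S_0}\G_0=\G_0$. By Lemma~\ref{l:true}, there are
subsets $S_n'\subset S_n$ that converge to $S_0$ in probability. Then
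$\|\Pi_{S_n}\G_0-\G_0\|\le\|\Pi_{S_n'}\G_0-\G_0\|=\op(1)$, and
Lemma~\ref{l:second} applies.

\paragraph{Part (b).}
Fix $0<c_0<C_0$, and consider $\lambda\in[c_0n^{-1/2},C_0n^{-1/2}]$. We first claim
that, for each $\eta'>0$, whp every such fit has an extreme block of length less
than $\eta'$.

A fit with no such block lies in the class $\mathcal C$ of flat-topped functions
into $[0,1]$ whose defining intervals have length at least $\eta'$. Members of
$\mathcal C$ have total variation at most $1/\eta'$. By Helly's theorem,
$\mathcal C$ is compact in $L^1$. The functional
$d(q)=\sup_u|\int\phi_u(q-\Q_0)\,d\nu|$ is continuous, and it is positive on
$\mathcal C$ because $\Q_0$ is not flat-topped. It is therefore bounded away from
zero there. But \eqref{e:kkt} and the Glivenko--Cantelli theorem give
$d(\Q_n)\le\lambda+\op(1)$ uniformly over fits in $\mathcal C$. This proves the
claim.

Given $\epsilon>0$, equicontinuity provides $\eta>0$ such that, with probability at
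least $1-\epsilon$ for large $n$, $|\xi_B|\le\lambda/2$ whenever
$\nu_n(B)\le\eta$. These blocks contribute positive terms to \eqref{e:deriv}. For
$2\eta'\le\eta$, the short block contributes at least $\lambda/(4\eta')$ whp. There
are at most $1/\eta$ other blocks. On them $q_B=\theta_B+\op(1)$ uniformly, so
$\omega(q_B)\le C$. Therefore
\[
\CV_v'(\lambda)\ge c_0n^{-1/2}/(4\eta')-CT_n/\eta^2 .
\]
For small $\eta'$, this is positive with probability at least $1-\epsilon$. Choose
$C_0$ so that $\pr(T_n>C_0n^{-1/2})\le\epsilon$. Then, with probability at least
$1-3\epsilon-o(1)$, every $\CV_v$ is nondecreasing on $[c_0n^{-1/2},\infty)$, and so
$\hat\lambda\le\kappa c_0n^{-1/2}$. Hence $\hat\lambda=\op(n^{-1/2})$.

For a fixed interval, the central limit theorem now shows that \eqref{e:halves} is
positive whp. Thus $S_n\to[0,1]$ in probability, and Lemmas~\ref{l:cont} and
\ref{l:second} complete the proof.

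\paragraph{Part (c).}
We use the notation
\[
z_I=\Big\{\frac{\log n}{n\nu_n(I)}\Big\}^{1/2},\qquad
\Sigma_\lambda=\sum_B\frac{\lambda}{\nu_n(B)},\qquad
R_\lambda=\frac{\log^2n}{n^2\lambda^3}.
\]
Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/n$,
and bracket other intervals by these. This gives, whp and for all intervals $I$,
$|\bar Y_I-\theta_I|\le Cz_I$. If $\nu_n(I)\ge\log n/n$, it also gives
$|\nu(I)/\nu_n(I)-1|\le Cz_I$, and for extreme blocks it gives
$|\xi_B|\le Cz_B\nu_n(B)$. We work on this event. Only the last bound involves the
validation sample, and it is used only in Step~1.

If $z_B>\epsilon\lambda/\nu_n(B)$, then $\nu_n(B)>\epsilon^2n\lambda^2/\log n$. There
are at most $\log n/(\epsilon^2n\lambda^2)$ such blocks, and each has
$z_B\le\log n/(\epsilon n\lambda)$. Thus
\begin{equation}\label{e:z}
\sum_Bz_B\ind\{z_B>\epsilon\lambda/\nu_n(B)\}\le\epsilon^{-3}R_\lambda,\qquad
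\sum_Bz_B\le\epsilon\Sigma_\lambda+\epsilon^{-3}R_\lambda .
\end{equation}

\emph{Step 1: the upper bound.} Let
$C_1(\log n/n)^{4/7}\le\lambda\le n^{-1/3}$. For $I=[0,2t)$ with
$t\ge\lambda^{1/2}$ small, \eqref{e:halves} is at least
$ct-C\{\log n/(nt)\}^{1/2}-C\lambda/t$. This is positive when $t$ is a large
multiple of $\lambda^{1/2}$. So the first block has $\nu_n(B)\le C\lambda^{1/2}$.
Then $z_B=o\{\lambda/\nu_n(B)\}$, and this block contributes at least
$c\lambda^{1/2}$ to the right side of \eqref{e:deriv}.

A negative term there requires $\lambda/\nu_n(B)<Cz_B$. For such a block,
$|q_B-\theta_B|\le Cz_B=o(1)$, so $\omega(q_B)\le C$. By \eqref{e:z}, the negative
terms sum to at least $-CR_\lambda\ge-CC_1^{-7/2}\lambda^{1/2}$. For large $C_1$ we
obtain $\CV_v'>0$. Since $T_n\le n^{-1/3}$ whp, it follows that
$\hat\lambda\le\kappa C_1(\log n/n)^{4/7}$ whp.

\emph{Step 2: variation on the flat.} Let $\lambda'\in\Lambda_n$ with
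$\lambda'\le n^{-5/9}$. Place in $J$ as many disjoint intervals of length
$n\lambda'^2$ as possible. Whp each half of each interval holds of order
$n^2\lambda'^2$ treated observations. Condition on the $(W_i,A_i)$. By the
Berry--Esseen theorem, \eqref{e:halves} at $\lambda'$ exceeds $1/(n\lambda')$ with
probability at least $c$, independently over the intervals. It then does so at all
smaller penalties. There are at least $cn^{1/9}$ intervals and $O(\log n)$ values
of $\lambda'$. Hoeffding's inequality shows that whp, for all
$\lambda\in[n^{-1+\iota},n^{-5/9}/\kappa]$, the fit has at least $c/(n\lambda^2)$
knots in $J$, and $\Q_n$ and $f_n$ have variation at least $c/(n^2\lambda^3)$
there. Applied to the full sample, this and Step~1 give the stated number of knots.

\emph{Step 3: uniform consistency.} We claim that, for
$n^{-1+\iota}\le\lambda\le n^{-1/2}$,
\begin{equation}\label{e:sup}
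\sup_w|\Q_n(w)-\Q_0(w)|\le C\{n^{-1/4}+\log n/(n\lambda)\}.
\end{equation}
The argument is that behind the minmax formula of \citet{ch}. Let $I$ be the
largest interval containing $w$ on which $\Q_n\le\Q_n(w)$. If $I$ has length at
least $n^{-1/4}$, apply \eqref{e:avg} to a subinterval of that length containing
$w$. This gives $\Q_0(w)-\Q_n(w)\le Cn^{-1/4}$. Otherwise, $I$ begins at $0$ or at a
downward knot, ends at $1$ or at an upward knot, and is not the whole interval. By
\eqref{e:kkt}, $\bar Y_I\le\Q_n(w)-\lambda/\nu_n(I)$. Therefore
\[
\Q_0(w)-\Q_n(w)\le Cn^{-1/4}+Cz_I-z_I^2\,n\lambda/\log n
\le C\{n^{-1/4}+\log n/(n\lambda)\}.
\]
The other direction is symmetric.

\emph{Step 4: total variation.} Summation by parts gives
$\sum_Be_Bq_B=\TV(\Q_n)$ and $\sum_Be_B\theta_B\le\TV(\Q_0)$. Since $\theta_B$ is a
value of $\Q_0$ on $B$, the same relations hold after applying $m^{-1}$. By
\eqref{e:block} and \eqref{e:z},
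\begin{equation}\label{e:tvup}
\TV(\Q_n)\le\TV(\Q_0)+C\sum_Bz_B-\Sigma_\lambda
\le\TV(\Q_0)-\Sigma_\lambda/2+CR_\lambda .
\end{equation}
Now let $n^{-1+\iota}\le\lambda\le c_1n^{-4/7}$ with $c_1\le1$. Cut $[0,1]$ into
finitely many pieces on which $\Q_0$ is monotone, one of them being $J$. Apply
\eqref{e:avg} to intervals of length $n^{-2/7}$ at the two ends of each piece. The
variation of $\Q_n$ on the piece is then at least that of $\Q_0$ minus
$Cn^{-2/7}$, and likewise on the link scale. Use Step~2 on $J$, and note that
$1/(n^2\lambda^3)\ge c_1^{-3}n^{-2/7}$. For small $c_1$,
\begin{equation}\label{e:tvlow}
\min\{\TV(\Q_n)-\TV(\Q_0),\ \TV(f_n)-\TV(f_0)\}\ge c/(n^2\lambda^3).
\end{equation}
By \eqref{e:z}, \eqref{e:tvup} and \eqref{e:tvlow}, each of $\Sigma_\lambda$,
$\sum_Bz_B$ and $\sum_B|q_B-\theta_B|$ is at most $CR_\lambda$.

\emph{Step 5: the lower bound.} In the range of \eqref{e:tvlow}, both
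$\max_Bz_B$ and $\max_B|q_B-\theta_B|$ are at most $n^{-c}$, by
$\nu_n(B)\ge\lambda$ and \eqref{e:sup}. Since $\omega=(m^{-1})'$, Taylor's theorem
gives
\begin{align*}
P_0h_\lambda&=\sum_Be_B\,\omega(q_B)\frac{\nu(B)}{\nu_n(B)}(\theta_B-q_B)
=\sum_Be_B\{m^{-1}(\theta_B)-m^{-1}(q_B)\}+O(n^{-c}R_\lambda)\\
&\le\TV(f_0)-\TV(f_n)+O(n^{-c}R_\lambda)\le-c/(n^2\lambda^3).
\end{align*}
Also $P_0h_\lambda^2\le C\Sigma_\lambda/\lambda\le CR_\lambda/\lambda$. Given the
training sample, it follows that
\[
\E|(P_{n,v}-P_0)h_\lambda|\le C\Big(\frac{R_\lambda}{n\lambda}\Big)^{1/2}
\le\frac{Cn^{-1/14}\log n}{n^2\lambda^3}.
\]
Integrate both bounds between consecutive grid points. By Markov's inequality,
$\CV_v$ fails to decrease over a given step with probability
$O(n^{-1/14}\log n)$. There are $O(\log n)$ steps, so
$\hat\lambda\ge c_1n^{-4/7}/\kappa$ whp. Finally, \eqref{e:sup} and \eqref{e:tvup}
for the full sample give $\|f_n-f_0\|=\op(1)$ and $\|f_n\|_v=\Op(1)$. \qed

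\subsection{Proof of Theorem \ref{t:multi}}

In any dimension, $P_nA(Y-\Q_n)=0$, and $|P_nA\phi_u(Y-\Q_n)|\le\hat\lambda$ for
every candidate $u$, with equality at the knots.

(a) Let $\partial=\partial_1\cdots\partial_p$. Take a smooth function $\chi\ne0$
with compact support in $\Omega$, and put $h=\partial\chi/\{\rho\,m'(f_0)\}$. This
is a nonzero, compactly supported $C^p$ function, so
$h=\int\phi_u\,\partial h(u)\,du$. Define
\[
h_n=\frac1n\sum_{i=1}^nA_i\frac{\partial h(W_i)}{\rho(W_i)}\,\phi_{W_i}.
\]
The absolute coefficients of $h_n$ have a bounded sum, so
$P_nAh_n(Y-\Q_n)=\op(n^{-1/2})$. The VC property gives
$\sup|h_n-h|=\Op(n^{-1/2})$, whence $P_0A(h_n-h)(Y-\Q_n)=\op(n^{-1/2})$ by R1. By
equicontinuity, $P_nAh(Y-\Q_n)=\op(n^{-1/2})$. A second use of equicontinuity,
followed by Taylor's theorem and R1, gives
\[
P_nAh(Y-\Q_0)=P_0Ah(\Q_n-\Q_0)+\op(n^{-1/2})
=\int(f_n-f_0)\,\partial\chi\,dw+\op(n^{-1/2}).
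\]
Now $\int\phi_u\,\partial\chi\,dw=(-1)^p\chi(u)$, read as zero if some
$u_j=-\infty$. Therefore
\[
(-1)^p\sum_{u\in S_n}\hat\alpha_u\chi(u)
=\int f_0\,\partial\chi\,dw+P_nAh(Y-\Q_0)+\op(n^{-1/2}).
\]
By the central limit theorem, the right side is nonzero whp. So every ball in
$\Omega$ contains a knot whp.

Smooth functions with compact support in $\Omega$ are dense in $L^2$, and each is a
mixture of the $\phi_u$ with $u\in\Omega$. The map $u\mapsto\phi_u$ is continuous
in $L^2$. Any $g$ can thus be approximated by a finite combination of such
$\phi_u$, and whp each $u$ can be replaced by a nearby knot. This proves the first
claim. For $g=\logit\G_0$, the approximation lies in $\mathcal F_n$ for large $n$.
Hence $P_0\KL(\G_0,\expit g_n^\circ)=\op(1)$, and Lemma~\ref{l:second} applies.

(b) Choose $\eta>0$ with $(1/3+\eta)(1+b)<2/3$, and choose $t$ with
$s=\pr(W_j\ge t)=n^{-1/3-\eta}$. If no knot has $u_j>t$, then $f_n$ does not depend
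on $w_j$ on the set $\{w_j\ge t\}$. R3 then gives $\|f_n-f_0\|^2\ge cs^{1+b}$, which
has vanishing probability. So whp there is a knot $u$ with $P_0\phi_u\le s$. By
equicontinuity and the Cauchy--Schwarz inequality,
\[
\hat\lambda=|P_nA\phi_u(Y-\Q_n)|\le s^{1/2}\|f_n-f_0\|+\op(n^{-1/2})=\op(n^{-1/2}).
\]
This completes the proof. \qed

\subsection{Proofs of Propositions \ref{p:stein} and \ref{p:tmle}}

For Proposition~\ref{p:stein}, regard $h$ and the outcomes $y$ as vectors indexed
by the treated observations. By \citet[Section~3]{tt}, applied after centering, the
fit $\hat y$ is Lipschitz in $y$. For almost every $y$, its derivative is the
projection $\Pi$ onto the span of the intercept and the active columns of any
solution. The function $\Phi(y)=h^\top(y-\hat y)$ satisfies
$|\Phi|\le n\lambda\sum_u|c_u|$, and its derivative in direction $h$ is
$h^\top(I-\Pi)h$. Let $p_i$ be the density of $y_i$. Stein's integration by parts
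gives
\[
\E\,h^\top(I-\Pi)h=-\E\Big\{\Phi\sum_ih_i\frac{p_i'}{p_i}(y_i)\Big\}
\le n\lambda\sum_u|c_u|\,(\mathcal I\,h^\top h)^{1/2},
\]
because the scores are independent with mean zero. Divide by $n$.

For Proposition~\ref{p:tmle}, the full grid gives
$|P_nAh(Y-\Q_n)|\le\hat\lambda\|h\|_v$ for every $h$. Put $t=\|\Delta_n\|_v$, which
bounds $\sup|\Delta_n|$. Restrict to an event of arbitrarily high probability on
which the $\Op(1)$ terms are bounded. Then $f_n$ is bounded, and the change in
empirical loss is at least
\[
-P_nA\Delta_n(Y-\Q_n)+cP_nA\min(\Delta_n^2,|\Delta_n|)
\ge-\hat\lambda t+ct^2/\max(1,t).
\]
The change is not positive, so $t=\Op(\hat\lambda)$ and
$P_n\Q_n^*=P_n\Q_n+\op(n^{-1/2})$. Finally,
\[
P_n\Q_n-\psi_0-P_nD_0=(P_n-P_0)\{(1-A/\G_0)(\Q_n-\Q_0)\}-P_n\{A(Y-\Q_n)/\G_0\}.
\]
The first term is $\op(n^{-1/2})$ by equicontinuity. The second is at most
$\hat\lambda\|1/\G_0\|_v$ in absolute value. \qed

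\subsection{Proof of Theorem \ref{t:large}}

Let $N_n=\sup_I|P_nA\ind_I(Y-\Q_0)|=\Op(n^{-1/2})$, the supremum being over
intervals. If $n^{1/2}\hat\lambda\to\infty$, we may assume that $N_n<\hat\lambda$.

\begin{lemma}\label{l:false}
Let $\Q_0=q$ on a flat $(a,b)$, let $K\subset(a,b)$ be compact, and let
$n^{1/2}\hat\lambda\to\infty$ in probability. Uniformly over knots $u\in K$, both
$\Q_n(u-)$ and $\Q_n(u)$ equal $q+\Op(n^{-1/2})$. In particular,
$\max_{u\in K}|\hat\alpha_u|=\Op(n^{-1/2})$.
\end{lemma}
\begin{proof}
By symmetry, let $u$ be upward. Let $u'$ be the first downward knot in $(u,b)$, or
$b$ if there is none. Since $\Q_n\ge\Q_n(u)$ on $[u,u')$,
\begin{equation}\label{e:run}
\Gamma(u)-\Gamma(u')\le N_n-\{\Q_n(u)-q\}\,\nu_n[u,u').
\end{equation}
The left side is $2\hat\lambda>N_n$ in the first case and nonnegative in the second.
In both cases $\Q_n(u)\le q+N_n/\nu_n[u,b)$. The same argument to the left gives
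$\Q_n(u-)\ge q-N_n/\nu_n[a,u)$. Since $\Q_n(u-)<\Q_n(u)$, the result follows.
\end{proof}

(a) By Lemma~\ref{l:true}, knots approach every point of $S_0$. It remains to treat
each flat $(a,b)$, on which $\Q_0=q$.

\emph{Flats that are not shoulders.} Suppose that $b=1$ or that $\Q_0$ is
nonincreasing near $b$. Let $u$ be an upward knot in a compact set $K\subset(a,b)$.
Let $u'$ be the next downward knot, or $1$ if there is none. If $b<1$,
Lemma~\ref{l:true} gives $u'\le b+\op(1)$. So whp $\Q_0\le q$ on $[u,u')$, and
\eqref{e:run} holds. Its left side is at least $\hat\lambda$, and its right side is
$\Op(n^{-1/2})$ by Lemma~\ref{l:false}. Hence whp $K$ has no upward knot. By
reflection, the same is true if $a=0$ or $\Q_0$ is nonincreasing near $a$. Upward
knots can therefore persist in $K$ only on an increasing shoulder. Similarly,
downward knots can persist only on a decreasing shoulder.

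\emph{Shoulders.} Let $(a,b)$ be an increasing shoulder. By Lemma~\ref{l:true},
there are upward knots $a_n\to a$ and $b_n\to b$ in probability. A downward knot
between them would produce blocks $B_1<B_2$ in $[a_n,b_n)$ with $e_{B_1}=2$,
$e_{B_2}=-2$ and $q_{B_1}>q_{B_2}$. By \eqref{e:block} and $N_n<\hat\lambda$, the
$\nu_n$-average of $\Q_0$ would exceed $q_{B_1}$ on $B_1$ and be less than
$q_{B_2}$ on $B_2$. This contradicts monotonicity. So whp $\Q_n$ is nondecreasing on
$[a_n,b_n)$.

The problem is now one of isotonic estimation on a flat region \citep[cf.][]{cd}.
Put
\[
t_n(w)=\nu_n[0,w),\qquad X_n(w)=n^{1/2}P_nA\{\ind(W<w)-\ind(W<a)\}(Y-q).
\]
The function $X_n-n^{1/2}(\hat\lambda-\Gamma)$ has increments
$n^{1/2}\int(\Q_n-q)\,d\nu_n$, so it is convex in the time scale $t_n$ on
$[a_n,b_n]$. By \eqref{e:kkt}, it lies below $X_n$ and touches $X_n$ at every knot.
It is therefore the greatest convex minorant of $X_n$ on $[a_n,b_n]$, and its
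vertices are the knots.

Define $Z_n$ like $X_n$, with $\Q_0$ in place of $q$. Then $X_n=Z_n$ on $[a,b]$, and
$X_n\ge Z_n$ on a neighborhood of $[a,b]$. By Donsker's theorem, $Z_n$ converges to
a continuous Gaussian process $Z$ with independent increments. On the shoulder, $Z$
is a multiple of Brownian motion in the time scale $\nu(a,w)$. Different shoulders
give independent motions. Pass to an almost sure representation. The minorant of
$X_n$ lies between the minorant of $Z_n$ on $[a_n,b_n]$ and that of $Z_n$ on
$[a_n,b_n]\cap[a,b]$. Both converge to the minorant of $Z$ on $[a,b]$, uniformly on
compact subsets of $(a,b)$.

It follows that every limit point of knots in $(a,b)$ is a contact point of $Z$
with its minorant. For the converse we use \citet[Proposition~1]{pu}: almost
surely, the contact set is Lebesgue null, and the minorant has different slopes on
different components of its complement. The minorant is thus not affine in any
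neighborhood of a contact point, so each contact point is a limit of knots. This
proves that $S_n$ converges to $S_\infty$. Lemmas~\ref{l:cont} and \ref{l:second}
give the limit of $\G_n$.

(b) Lowering the penalty never removes a knot \citep[Proposition~2]{fhht}. Hence
$S_n$ contains the knot set $S_n'$ at the penalty $\max(\hat\lambda,n^{-1/3})$. With
$G^*=\G(\Q_0)$,
\[
\|\Pi_{S_n}\G_0-G^*\|\ge\|\Pi_{S_n'}(\Pi_{S_n}\G_0-G^*)\|=\|\Pi_{S_n'}(\G_0-G^*)\| .
\]
By (a), the right side converges in distribution to
$\|\Pi_{S_\infty}\G_0-G^*\|$. This is positive almost surely, because $S_\infty$
cuts a shoulder on which $\G_0$ is strictly monotone. Lemma~\ref{l:second}
completes the proof. \qed

\subsection{Proof of Theorem \ref{t:fix}}

We first bound the number of knots. For isotonic regression with Gaussian errors,
\citet{mw} obtain a bound of order $n^{1/3}$ from Stein's identity. The following
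argument also covers discrete outcomes.

\begin{lemma}\label{l:count}
If $\lambda_n\ge n^{-1/3}$, then $|S_n|=\Op(n^{1/3}\log n)$.
\end{lemma}
\begin{proof}
We need a bound for random walks. Let $\varepsilon_j$ be independent and centered,
with $|\varepsilon_j|\le1$ and variance at least $\epsilon_0$. Let $d\ge r^{-1/2}$
and $X_k=\sum_{j\le k}(\varepsilon_j+d)$. Then
\begin{equation}\label{e:walk}
\pr(X_k\ge0\text{ for all }k\le r)\le Cd .
\end{equation}
To see this, we may assume that $d\le\epsilon_0/8$. Put $H=\epsilon_0/(2d)-2$, and
let $\tau$ be the smaller of $r$ and the exit time from $[0,H]$. Optional stopping
gives $\E X_\tau=d\E\tau$ and $\E X_\tau^2\ge\epsilon_0\E\tau$. Since
$-1\le X_\tau\le H+2$, we have $X_\tau^2\le(H+1)X_\tau+H+2$. Together these give
$\E\tau\le1/d$. By Markov's inequality, the probability in \eqref{e:walk} is at most
$\pr(X_\tau>H)+\pr(\tau=r)\le2/(H+1)+1/(dr)\le Cd$.

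Now condition on the $(W_i,A_i)$ and order the treated observations by $W$. Write
$y_j=\theta_j+\varepsilon_j$ for the outcomes, with conditional means $\theta_j$,
and $q_j$ for the fitted values. By Hoeffding's inequality, whp every average of $r$
consecutive errors is at most $2(\log n/r)^{1/2}$ in absolute value, for all $r$.
Call this event $\mathcal E$.

Let $M=\lfloor n^{2/3}\rfloor\le n\lambda_n$. By \eqref{e:kkt} and
$|y_j-q_j|\le1$, each knot has at least $M$ observations on either side, and knots
of opposite directions are at least $2M$ observations apart. For an index $i$ with
$M$ observations on either side, let $o_i(r)$ be the oscillation of $\theta$ on the
window $\{i-r,\dots,i+r-1\}$. Let $r_i$ be the largest power of two $r\le M$ with
$o_i(r)\le r^{-1/2}$. The value $r=1$ always qualifies.

Suppose that there is an upward knot at $i$, and put $r=r_i$. The fit is
nondecreasing on the window, so \eqref{e:kkt} gives
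\[
\sum_{j=i}^{i+k-1}(y_j-q_i)\ge0,\qquad\sum_{j=i-k}^{i-1}(y_j-q_i)\le0\qquad(k\le r).
\]
On $\mathcal E$, the case $k=r$ shows that $|q_i-\theta_j|\le d=3(\log n/r)^{1/2}$
throughout the window. Thus the walk with steps $\varepsilon_j+d$ to the right, and
the walk with steps $-\varepsilon_j+d$ to the left, both stay nonnegative for $r$
steps. These walks are independent. Downward knots are symmetric. By
\eqref{e:walk}, the probability of $\mathcal E$ and a knot at $i$ is at most
$C\log n/r_i$.

If $r_i=r\le M/2$, then $o_i(2r)>(2r)^{-1/2}$. Since
$\sum_io_i(2r)\le4r\TV(\Q_0)$, at most $Cr^{3/2}$ indices have this property.
Summing over powers of two gives
$\sum_i1/r_i\le2n/M+C\sum_{r\le M}r^{1/2}=O(n^{1/3})$. Markov's inequality completes
the proof.
\end{proof}

Let $G^*=\G(\Q_0)$ and $g^*=\logit G^*$, and fix $\delta>0$. By
Lemma~\ref{l:cont}, there are a finite set $F\subset S_0$ containing $0$ and $1$, and
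$\epsilon>0$, with the following property: $L(\logit\Pi_{F'}\G_0)\le L(g^*)+\delta$
whenever $F'$ is obtained by moving the interior points of $F$ by at most
$\epsilon$. By Lemma~\ref{l:true}, whp each interior point of $F$ is within
$\epsilon$ of a knot with $|\hat\alpha_u|\ge c/|S_n|$. Form $F'$ from these knots.
Then $\logit\Pi_{F'}\G_0$ has bounded coefficients and lies in $\mathcal F_n$. By
Lemma~\ref{l:count}, its penalty is $\mu_n\Op\{(n^{1/3}\log n)^\gamma\}=\op(1)$.
Since $\zeta_n=\op(1)$ and $\delta$ is arbitrary,
\begin{equation}\label{e:risk}
L(g_n)\le L(g^*)+\op(1).
\end{equation}

Comparison with $g=0$ shows that the penalty of $g_n$ is at most $\log2$. By
Lemma~\ref{l:false}, the variation of $g_n$ on any compact subinterval of a flat is
then $\Op(n^{-\gamma/2}/\mu_n)=\op(1)$.

Let $\tilde g_n$ be $g_n$ truncated at $\pm\{\logit(1-\epsilon_0)+1\}$. Truncation
does not increase $L$, and
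\[
L(\tilde g_n)-L(g^*)=P_0\KL(G^*,\expit\tilde g_n)-\int_0^1(\G_0-G^*)\,\tilde g_n\,dw .
\]
The function $\G_0-G^*$ vanishes on $S_0$ and integrates to zero over each flat. The
function $\tilde g_n$ is bounded and asymptotically constant on each compact
subinterval of a flat. Finitely many such subintervals cover the flats up to
arbitrarily small measure. The integral is therefore $\op(1)$, and \eqref{e:risk}
gives $\|\expit\tilde g_n-G^*\|=\op(1)$. On the set where truncation occurs,
$|\expit\tilde g_n-G^*|\ge c$, so this set has measure $\op(1)$. Hence
$\|\G_n-G^*\|=\op(1)$. \qed

\end{document}
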